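\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{axiom}{Axiom}[section]
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\pge}{\succsim}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rad}{rad}

\title{Memoryless Preferences without Transitivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shakerinava and Ravanbakhsh proved that memoryless von Neumann--Morgenstern (VNM) preferences over trajectories are those given by a reward and a reward multiplier for each transition. We determine what replaces this theorem when preferences may cycle. Transitivity and independence give way to Fishburn's weaker axioms for skew-symmetric bilinear utility, and memorylessness is required for a random past, which under the VNM axioms is no extra requirement. In every communicating process, exactly two families of preferences result. The first combines a return discounted forward in time with a return discounted backward. The second plays the transitions of two trajectories against each other and corrects for the order within each. As a consequence, the original representation holds as soon as transitivity and independence hold on trajectories of length at most $5D+2$, where $D$ is the diameter of the process. For additive rewards, Fishburn's axioms can replace the VNM axioms outright. For sequences of events we also classify preferences under a weaker axiom that allows terminal transitions, and there the quaternions appear.
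\end{abstract}

\section{Introduction}

The reward hypothesis of reinforcement learning holds that goals can be expressed by expected cumulative reward. \citet{sr22} gave it an axiomatic basis. Their VNM$\star$ utility theorem says that preferences over lotteries of trajectories satisfy the axioms of \citet{vnm47} and ignore the past exactly when they maximize the expectation of an \emph{affine return},
\begin{equation}\label{eq:ar}
u(\epsilon)=0,\qquad u(t\cdot\tau)=r(t)+m(t)\,u(\tau),\qquad m(t)>0 .
\end{equation}
They call the resulting model an Affine-Reward Markov Decision Process (AR-MDP). Later versions allow terminal transitions \citep{bowling23} and remove continuity \citep{sro25}. All of them assume transitivity and independence.

These two assumptions often fail for the preferences from which agents are trained. Majority comparisons by a group of annotators can cycle even when every annotator is rational. This has led to methods that work with a pairwise comparison function in place of a reward \citep{gilbert15,munos24,carr26}. Such a function has one free value for each pair of trajectories. We ask whether memorylessness reduces it to data on transitions, as it does for a utility function.

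It does, and we find all the solutions (Table~\ref{tab}). The original proof observes that a transition acts on utility by an affine map. Without transitivity there is no utility to act on. We show that transitions instead generate an algebra with a multiplicative quadratic form, and that positivity of this form leaves two possibilities for the algebra.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Memoryless preferences & Parameters & Source\\
\midrule
VNM & $r(t),\,m(t)$ & \citet{sr22}\\
SSB and transitive & $r(t),\,m(t),\,w(t)$ & Proposition~\ref{prop:trans}\\
SSB & $r(t),\,m(t),\,w(t),\,\rho(t)$ \ or \ $r(t),\,w(t),\,c(t,t')$ & Theorem~\ref{thm:main}\\
\bottomrule
\end{tabular}
\caption{The representations for sequences of events, that is, for a process with one state. SSB stands for skew-symmetric bilinear. Each row contains the rows above it.}
\label{tab}
\end{table}

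Sections~\ref{sec:background} and~\ref{sec:seq} give the static theory and the sequential setting. Section~\ref{sec:main} proves the classification. Sections~\ref{sec:ar} and~\ref{sec:mdp} recover affine and additive rewards from weaker assumptions than before. Section~\ref{sec:works} reviews earlier work, and Section~\ref{sec:discussion} discusses implications and limits. The appendices show why the hypotheses are needed and treat a weaker axiom.

\section{Background}\label{sec:background}

A \emph{lottery} is a finitely supported probability distribution on a set of outcomes. We regard lotteries as elements of the real vector space that has the outcomes as a basis. The strict and symmetric parts of a preference relation $\pge$ on lotteries are written $\succ$ and $\approx$. The VNM axioms are completeness, transitivity, continuity and independence. They hold exactly when $\pge$ compares the expectations of some function of outcomes.

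The following \emph{SSB axioms} are due to \citet{fishburn82}. They apply to all lotteries $L,M,N$ and all $p\in(0,1)$.

\begin{axiom}[Completeness]
$L\pge M$ or $M\pge L$.
\end{axiom}
\begin{axiom}[Continuity]
If $L\succ M\succ N$, then $M\approx p'L+(1-p')N$ for some $p'\in(0,1)$.
\end{axiom}
\begin{axiom}[Convexity]
Let $K=pM+(1-p)N$. If $L\succ M$ and $L\pge N$, then $L\succ K$. If $M\succ L$ and $N\pge L$, then $K\succ L$. If $L\approx M$ and $L\approx N$, then $L\approx K$.
\end{axiom}
\begin{axiom}[Symmetry]
If $L\succ M\succ N$, $L\succ N$ and $M\approx\frac12L+\frac12N$, then
\[
pL+(1-p)N\approx\tfrac12L+\tfrac12M\iff pN+(1-p)L\approx\tfrac12N+\tfrac12M .
\]
\end{axiom}

\begin{theorem}[SSB utility theorem; \citealp{fishburn82}]\label{thm:ssb}
A relation on lotteries satisfies the SSB axioms if and only if there is a skew-symmetric bilinear form $\phi$ such that
\[
L\pge M\iff\phi(L,M)\ge0 .
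\]
The form is unique up to a positive factor.
\end{theorem}

We say that $\phi$ \emph{represents} $\pge$. By bilinearity it is enough to specify $\phi$ on pairs of outcomes. VNM preferences are the case $\phi(L,M)=\E_L[u]-\E_M[u]$, so the VNM axioms imply the SSB axioms. We write $\rad\phi=\{X:\phi(X,\cdot)=0\}$.

\begin{example}
For outcomes $\tau$ and $\sigma$, let $\phi(\tau,\sigma)$ be the fraction of annotators who prefer $\tau$ minus the fraction who prefer $\sigma$. Then $L\succ M$ when a sample from $L$ wins against an independent sample from $M$ more often than it loses. This relation satisfies the SSB axioms, but it can violate both transitivity and independence.
\end{example}

\section{Extension to Sequential Decision Making}\label{sec:seq}

A \emph{Controlled Markov Process} (CMP) is an MDP without rewards. We need only its set of states $\mathcal S$ and its set $\T$ of possible transitions, each of which consists of a state, an action and a next state. A \emph{trajectory} is a finite sequence of consecutive transitions. The empty trajectory is $\epsilon$, with its state understood from context. A \emph{loop} is a trajectory that ends where it starts.

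The CMP is \emph{communicating} if there is a trajectory from every state to every state. It may be infinite. In a \emph{one-state} CMP every sequence of transitions is a trajectory. This is the setting of \citet{bowling23} and \citet{sro25}.

An agent chooses among futures that begin at its current state. Accordingly, \emph{preferences on a CMP} consist of one relation $\pge_s$ for each state $s$, defined on lotteries of trajectories that start from $s$. Let $V_s$ be the vector space with these trajectories as a basis. Concatenation is written ``$\cdot$'' and is extended bilinearly. Thus $P\cdot L$ is a sample from $P$ followed by an independent sample from $L$.

In this notation, the memorylessness axiom of \citet{sr22} says that
\begin{equation}\label{eq:sure}
a\cdot L\pge_s a\cdot M\iff L\pge_{s'}M
\end{equation}
for every trajectory $a$ from $s$ to $s'$. Under the SSB axioms alone it gives little structure.

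\begin{example}\label{ex:sure}
In a one-state CMP, choose any skew-symmetric function $\phi_0$ on the pairs of trajectories that have no common nonempty prefix. For each such pair and each trajectory $a$, put $\phi(a\cdot\tau,a\cdot\sigma)=\phi_0(\tau,\sigma)$. This defines $\phi$ on all pairs, and \eqref{eq:sure} holds. So \eqref{eq:sure} leaves every comparison between trajectories with different first transitions free.
\end{example}

\section{Memoryless Sequential Decision Making}\label{sec:main}

An agent that plans a choice at a later state $s'$ usually does not know which trajectory will take it there. We require that this uncertainty does not affect the choice. The axiom adapts to trajectories the invariance under random delays of \citet{mu24}.

\begin{axiom}[Memorylessness under risk]\label{ax:mem}
For all states $s,s'$, all lotteries $P$ of trajectories from $s$ to $s'$, and all lotteries $L,M$ that start from $s'$,
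\[
P\cdot L\pge_s P\cdot M\iff L\pge_{s'}M .
\]
\end{axiom}

For VNM preferences this is equivalent to \eqref{eq:sure}. Indeed, the utility difference between $P\cdot L$ and $P\cdot M$ is an average of the differences between $a\cdot L$ and $a\cdot M$, and by \eqref{eq:sure} these all have the same sign. We call the SSB axioms for every $\pge_s$, together with Axiom~\ref{ax:mem}, the \emph{SSB$\star$ axioms}.

Functions $w,m:\T\to\R_{>0}$ will be extended to trajectories by taking products, and a function $c:\T\times\T\to\R$ by taking sums:
\[
w(t_1\cdots t_n)=\prod_i w(t_i),\qquad c(t_1\cdots t_n,\;t'_1\cdots t'_l)=\sum_{i,j}c(t_i,t'_j).
\]
A subscript $xy$ indicates dependence on an \emph{unordered} pair of states, with $x=y$ allowed.

\begin{theorem}[SSB$\star$ utility theorem]\label{thm:main}
Preferences on a communicating CMP satisfy the SSB$\star$ axioms if and only if there are weights $w:\T\to\R_{>0}$ and a skew-symmetric $k:\mathcal S\times\mathcal S\to\R$ such that every $\pge_s$ is represented by
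\[
\phi_s(\tau,\sigma)=w(\tau)\,w(\sigma)\,\psi(\tau,\sigma),
\]
where $\psi$ has one of the following forms. Here $x$ and $y$ are the final states of $\tau$ and $\sigma$. Neither the form nor its parameters depend on $s$.
\begin{enumerate}
\item[\rm(A)] There are multipliers $m:\T\to\R_{>0}$ and rewards $r_{xy},\rho_{xy}:\T\to\R$ such that
\begin{align*}
\psi(\tau,\sigma)&=u_{xy}(\tau)-u_{xy}(\sigma)+m(\sigma)v_{xy}(\tau)-m(\tau)v_{xy}(\sigma)+k(x,y)\big(m(\tau)+m(\sigma)\big),\\
u_{xy}(t\cdot\tau)&=r_{xy}(t)+m(t)\,u_{xy}(\tau),\qquad u_{xy}(\epsilon)=0,\\
v_{xy}(\tau\cdot t)&=\rho_{xy}(t)+m(t)\,v_{xy}(\tau),\qquad v_{xy}(\epsilon)=0 .
\end{align*}
\item[\rm(B)] There are rewards $r_{xy}:\T\to\R$ and skew-symmetric functions $c_{xy}:\T\times\T\to\R$ such that
\begin{align*}
\psi(\tau,\sigma)&=u_{xy}(\tau)-u_{xy}(\sigma)+c_{xy}(\tau,\sigma)+2k(x,y),\\
u_{xy}(t\cdot\tau)&=r_{xy}(t)+u_{xy}(\tau)+c_{xy}(t,\tau),\qquad u_{xy}(\epsilon)=0 .
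\end{align*}
\end{enumerate}
Moreover, it is enough to assume Axiom~\ref{ax:mem} for lotteries $P$ supported on at most three trajectories.
\end{theorem}

With one state, the subscripts disappear and $k=0$. The affine return \eqref{eq:ar} is form (A) with $w=1$, $\rho=0$, $k=0$ and a single reward function.

\begin{proof}
Assume first the SSB axioms, and Axiom~\ref{ax:mem} for lotteries $P$ supported on at most three trajectories. Let $\phi_s$ represent $\pge_s$. For such a $P$ from $s$ to $s'$, the form $\phi_s(P\cdot X,P\cdot Y)$ represents $\pge_{s'}$. By Theorem~\ref{thm:ssb} there is $q(P)>0$ with
\begin{equation}\label{eq:scale}
\phi_s(P\cdot X,P\cdot Y)=q(P)\,\phi_{s'}(X,Y)\qquad(X,Y\in V_{s'}).
\end{equation}
If one $\phi_s$ is zero, then all are, and (B) holds with $r,c,k$ zero. So assume that none is zero.

\medskip\noindent\emph{Step 1: the algebra of loops.}
Fix a state $o$. Let $a$ be a loop at $o$. Expanding \eqref{eq:scale} for $P=\frac12a+\frac12\epsilon$ gives
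\begin{equation}\label{eq:polar}
\phi_o(a\cdot X,Y)+\phi_o(X,a\cdot Y)=\big(4q(P)-q(a)-1\big)\,\phi_o(X,Y).
\end{equation}
In particular, prefixing by $a$ preserves $\rad\phi_o$. It therefore acts on $W=V_o/\rad\phi_o\neq0$. Write $[X]$ for the class of $X$ in $W$, and $\Omega$ for the nondegenerate form that $\phi_o$ induces on $W$. Let $\Gamma$ be the set of operators on $W$ given by loops. It contains $1$ and is closed under products, so its linear span $B$ is an associative algebra.

By \eqref{eq:polar} and linearity, every $g\in B$ has an adjoint $\bar g$, meaning that $\Omega(gX,Y)=\Omega(X,\bar gY)$, and
\[
\tr(g):=g+\bar g
\]
is a real scalar. Adjoints are unique because $\Omega$ is nondegenerate. Hence $g\mapsto\bar g$ is a linear map of $B$ to itself, $\bar{\bar g}=g$, and $\overline{gh}=\bar h\bar g$. The element $\bar gg$ is self-adjoint, so it equals the scalar $\frac12\tr(\bar gg)$. Call this scalar $q(g)$. Since $\Omega(gX,gY)=q(g)\Omega(X,Y)$, the notation agrees with \eqref{eq:scale}. Thus $q$ is a quadratic form on $B$, and
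\begin{equation}\label{eq:alg}
g^2-\tr(g)g+q(g)=0,\qquad q(gh)=q(g)q(h),\qquad \tr(gh)=\tr(hg).
\end{equation}
For the last identity, note that $gh+\bar h\bar g=gh+hg+\tr(g)\tr(h)-\tr(g)h-\tr(h)g$. Our hypothesis gives:
\begin{equation}\label{eq:pos}
q>0\text{ on every combination, with positive coefficients, of one, two or three elements of }\Gamma .
\end{equation}
In particular, each $g\in\Gamma$ has the inverse $\bar g/q(g)\in\operatorname{span}\{1,g\}$.

\medskip\noindent\emph{Step 2: one element of $B$ for each transition.}
For each state $s$, choose shortest trajectories $a_s$ from $o$ to $s$ and $b_s$ from $s$ to $o$. We claim that for every trajectory $a$ from $o$ to $s$ and every $Z\in V_s$,
\begin{equation}\label{eq:rad}
[a\cdot Z]=0\iff Z\in\rad\phi_s .
\end{equation}
The forward implication follows from \eqref{eq:scale}. Conversely, if $Z\in\rad\phi_s$, then $\Omega([a\cdot Z],[a\cdot b_s\cdot Y])=q(a)\phi_s(Z,b_s\cdot Y)=0$ for all $Y\in V_o$. The loop $a\cdot b_s$ acts invertibly on $W$, so $[a\cdot Z]=0$.

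Define $J_s:V_s\to W$ by $J_sX=[a_s\cdot X]$. For a transition $t$ from $s$ to $s'$, let $g,h\in\Gamma$ be the operators of the loops $a_s\cdot t\cdot b_{s'}$ and $a_{s'}\cdot b_{s'}$, and put
\[
G(t)=gh^{-1}\in B .
\]
Given $X\in V_{s'}$, choose $Y\in V_o$ with $h[Y]=J_{s'}X$. By \eqref{eq:rad}, $X-b_{s'}\cdot Y\in\rad\phi_{s'}$. Applying \eqref{eq:rad} again with $a=a_s\cdot t$ gives
\begin{equation}\label{eq:G}
J_s(t\cdot X)=g[Y]=G(t)\,J_{s'}X .
\end{equation}

Extend $G$ to trajectories by products, and put $z_x=[a_x]=J_x\epsilon$. Then $J_s\tau=G(\tau)z_x$ whenever $\tau$ runs from $s$ to $x$. Define linear functionals on $B$ by $\lambda_{x,y}(g)=\Omega(gz_x,z_y)$. For $\tau,\sigma$ running from $s$ to $x,y$ respectively,
\begin{equation}\label{eq:lambda}
q(a_s)\,\phi_s(\tau,\sigma)=\Omega\big(G(\tau)z_x,G(\sigma)z_y\big)=\lambda_{x,y}\big(\overline{G(\sigma)}\,G(\tau)\big).
\end{equation}
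So the right-hand side represents $\pge_s$. Skew-symmetry of $\Omega$ gives $\lambda_{y,x}(g)=-\lambda_{x,y}(\bar g)$. Consequently $k(x,y):=\frac12\lambda_{x,y}(1)$ is skew-symmetric, and
\begin{equation}\label{eq:sym}
\lambda_{x,y}(g)=\lambda_{y,x}(g)\quad\text{whenever }\tr(g)=0 .
\end{equation}

\medskip\noindent\emph{Step 3: loops have positive roots.}
The \emph{roots} of $g\in B$ are the complex numbers $\mu,\nu$ with $\mu+\nu=\tr(g)$ and $\mu\nu=q(g)$. For a real polynomial $p$ we have $q(p(g))=p(\mu)p(\nu)$. This is a direct calculation if $p$ has degree at most one, and \eqref{eq:alg} reduces the general case to that one.

Let $g\in\Gamma$. Its roots are nonzero. Suppose that one is not a positive real. Then some root $\mu$ has argument $\theta\in(0,\pi]$. Let $n$ be the least integer with $n\theta\ge\pi$. The cone generated by $\mu^{n-1}$ and $\mu^n$ contains $-1$, so a convex combination of $1,\mu^{n-1},\mu^n$ is zero. Then $q$ vanishes on the same combination of $1,g^{n-1},g^n$, contrary to \eqref{eq:pos}.

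The roots of $g\in\Gamma$ can therefore be written $\mu\ge\nu>0$, and $\tr(g)>0$. From $(g-\nu)g=\mu(g-\nu)$, induction gives $g^n=\nu^n+H_n(g-\nu)$ with $H_n=\sum_{j=0}^{n-1}\mu^j\nu^{n-1-j}\ge n\nu^{n-1}$. Hence
\begin{equation}\label{eq:limit}
g^n/H_n\longrightarrow g-\nu .
\end{equation}
This limit, and every limit derived from it below, is taken in a finite-dimensional subspace of $B$, where $\tr$ and $q$ are continuous.

\medskip\noindent\emph{Step 4: if some loop has distinct roots, then (A) holds.}
Let $g_0\in\Gamma$ have roots $\mu_0>\nu_0$, and put $e=(g_0-\nu_0)/(\mu_0-\nu_0)$. Then $\tr(e)=1$ and $q(e)=0$. So $e$ and $f:=\bar e=1-e$ are idempotents with $ef=fe=0$. For $g\in B$ define
\[
\alpha(g)=\tr(eg),\qquad\beta(g)=\tr(fg),\qquad g_+=egf,\qquad g_-=fge .
\]
Multiplying $\tr(eg)=eg+\bar gf$ on the right by $e$ shows that $ege=\alpha(g)e$. Likewise $fgf=\beta(g)f$. By \eqref{eq:alg}, $g_+$ and $g_-$ have trace zero. Therefore
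\[
g=\alpha(g)e+\beta(g)f+g_++g_-,\qquad \bar g=\beta(g)e+\alpha(g)f-g_+-g_- .
\]
Put $\langle g,h\rangle=\tr(g_+h_-)$. Then $g_+h_+=g_-h_-=0$, $g_+h_-=\langle g,h\rangle e$ and $h_-g_+=\langle g,h\rangle f$. It follows that
\begin{gather}
q(g)=\alpha(g)\beta(g)-\langle g,g\rangle,\label{eq:q}\\
(gh)_+=\alpha(g)h_++\beta(h)g_+,\qquad (gh)_-=\alpha(h)g_-+\beta(g)h_- .\label{eq:pm}
\end{gather}

We show that $\langle\cdot,\cdot\rangle$ is zero. By \eqref{eq:limit}, $e$ is a limit of positive multiples of the powers $g_0^n\in\Gamma$. For $g,h\in\Gamma$ and $\kappa>0$, positivity of $\tr$ on $\Gamma$ and \eqref{eq:pos} give, in the limit,
\[
0\le\tr(eg)=\alpha(g),\qquad 0\le q(\kappa e+g)=q(g)+\kappa\beta(g),\qquad 0\le q(eg+he)=-\langle g,h\rangle .
\]
So $\alpha\ge0$, $\beta\ge0$ and $\langle\cdot,\cdot\rangle\le0$ on $\Gamma$. Let $\nu$ be the smaller root of $g\in\Gamma$. Applying $\alpha$ and $\beta$ to \eqref{eq:limit} gives $\alpha(g)\ge\nu>0$ and $\beta(g)\ge\nu>0$. Since $\alpha(g)+\beta(g)=\tr(g)$, equation \eqref{eq:q} yields
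\[
\langle g,g\rangle=\alpha(g)\beta(g)-q(g)=(\alpha(g)-\nu)(\beta(g)-\nu)\ge0 .
\]
Thus $\langle g,g\rangle=0$ for every $g\in\Gamma$. Apply this to $g$, $h$ and $gh$, and use \eqref{eq:pm}:
\[
0=\langle gh,gh\rangle=\alpha(g)\alpha(h)\langle h,g\rangle+\beta(g)\beta(h)\langle g,h\rangle .
\]
Both pairings are nonpositive and have positive coefficients, so both are zero. As $\Gamma$ spans $B$, the pairing vanishes on $B$.

Now $g_+h_-=h_-g_+=0$ for all $g,h\in B$. Hence $\alpha$ and $\beta$ are algebra homomorphisms from $B$ to $\R$, and
\begin{equation}\label{eq:prodA}
\bar hg=\alpha(g)\beta(h)\,e+\beta(g)\alpha(h)\,f+\beta(h)g_+-\beta(g)h_++\alpha(h)g_--\alpha(g)h_- .
\end{equation}
Both homomorphisms are positive on $\Gamma$, and so on every $G(t)$. Define
\begin{align*}
w(\tau)&=\beta(G(\tau)), & u_{xy}(\tau)&=\lambda_{x,y}(G(\tau)_+)/w(\tau)+\kappa_{xy}\,(m(\tau)-1),\\
m(\tau)&=\alpha(G(\tau))/\beta(G(\tau)), & v_{xy}(\tau)&=\lambda_{x,y}(G(\tau)_-)/w(\tau),
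\end{align*}
where $\kappa_{xy}=\frac12\lambda_{x,y}(e-f)$. These are symmetric in $x,y$ by \eqref{eq:sym}. Let $r_{xy}$ and $\rho_{xy}$ be the values of $u_{xy}$ and $v_{xy}$ on single transitions. The recursions in (A) follow from \eqref{eq:pm} and from $m(t\cdot\tau)-1=(m(t)-1)+m(t)(m(\tau)-1)$. Finally, $\lambda_{x,y}(e)=k(x,y)+\kappa_{xy}$ and $\lambda_{x,y}(f)=k(x,y)-\kappa_{xy}$. Substituting \eqref{eq:prodA} into \eqref{eq:lambda} gives (A).

\medskip\noindent\emph{Step 5: if every loop has equal roots, then (B) holds.}
The linear map $\chi=\frac12\tr$ now equals $\sqrt q$ on $\Gamma$. It is multiplicative on $\Gamma$, and hence on $B$. So the elements of trace zero form an ideal $I$. For $\xi,\xi'\in I$ we have $\xi\xi'+\xi'\xi=\tr(\xi\xi')=0$. A third element $\xi''\in I$ anticommutes with $\xi\xi'$, because $\xi\xi'\in I$. It also commutes with $\xi\xi'$, because it anticommutes with both factors. Hence every product of three elements of $I$ is zero.

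Put $w(\tau)=\chi(G(\tau))>0$ and write $G(\tau)=w(\tau)(1+\xi_\tau)$ with $\xi_\tau\in I$. Then
\[
\xi_{t\cdot\tau}=\xi_t+\xi_\tau+\xi_t\xi_\tau,\qquad
\overline{G(\sigma)}\,G(\tau)=w(\tau)w(\sigma)\,(1+\xi_\tau-\xi_\sigma+\xi_\tau\xi_\sigma).
\]
Since triple products vanish, $\xi_\tau\xi_\sigma=\sum_{i,j}\xi_{t_i}\xi_{t'_j}$ for $\tau=t_1\cdots t_n$ and $\sigma=t'_1\cdots t'_l$. Define $u_{xy}(\tau)=\lambda_{x,y}(\xi_\tau)$, $r_{xy}(t)=\lambda_{x,y}(\xi_t)$ and $c_{xy}(t,t')=\lambda_{x,y}(\xi_t\xi_{t'})$. These are symmetric in $x,y$ by \eqref{eq:sym}, and $c_{xy}$ is skew-symmetric in $t,t'$. Equation \eqref{eq:lambda} becomes (B).

\medskip\noindent\emph{Step 6: the converse.}
Both forms are skew-symmetric, so the SSB axioms hold. In form (B), set $m=1$. Let $a,b$ run from $s$ to $s'$, and let $\tau,\sigma$ start from $s'$. Prefixing does not change final states, so we omit the subscripts. We claim that
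\begin{equation}\label{eq:conv}
\psi(a\cdot\tau,b\cdot\sigma)+\psi(b\cdot\tau,a\cdot\sigma)=\big(m(a)+m(b)\big)\,\psi(\tau,\sigma).
\end{equation}
In form (A), $u(a\cdot\tau)=u(a)+m(a)u(\tau)$ and $v(a\cdot\tau)=v(a)m(\tau)+v(\tau)$. After substitution, the terms containing $u(a),u(b),v(a),v(b)$ cancel between the two summands, and the rest is the right-hand side. In form (B), $u(a\cdot\tau)=u(a)+u(\tau)+c(a,\tau)$, so
\[
\psi(a\cdot\tau,b\cdot\sigma)-\psi(\tau,\sigma)=u(a)-u(b)+c(a,b)+c(a,\tau)+c(a,\sigma)-c(b,\tau)-c(b,\sigma).
\]
This changes sign when $a$ and $b$ are exchanged, which proves \eqref{eq:conv}. Multiply \eqref{eq:conv} by $\frac12w(a)w(b)w(\tau)w(\sigma)$, and average over independent $a,b\sim P$, $\tau\sim L$ and $\sigma\sim M$. The result is
\begin{equation}\label{eq:factor}
\phi_s(P\cdot L,P\cdot M)=\E_P[w]\;\E_P[wm]\;\phi_{s'}(L,M).
\end{equation}
The factor is positive, so Axiom~\ref{ax:mem} holds for every $P$.
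\end{proof}

Each family contains cycles, even with one state and $w=1$.

\begin{example}
In form (A), $u$ discounts a reward by the transitions that precede it, and $v$ discounts a reward by those that follow it. Take $m=\frac12$ and transitions $t,t'$ with $(r,\rho)=(-2,3)$ and $(2,-3)$ respectively. Then $\phi(t,\epsilon)=\phi(\epsilon,t')=\phi(t',t)=1$, so $t\succ\epsilon\succ t'\succ t$.
\end{example}

\begin{example}\label{ex:rps}
In form (B), take $r=0$ and $c(t_1,t_2)=c(t_2,t_3)=c(t_3,t_1)=1$. Single transitions then cycle as in rock-paper-scissors. The sum $c(\tau,\sigma)$ alone is not memoryless, since $c(t_1,t_2)=1$ but $c(t_3\cdot t_1,t_3\cdot t_2)=-1$. The order-dependent term $u(t_3\cdot t_1)-u(t_3\cdot t_2)=2$ restores the value $1$.
\end{example}

For one state we can say exactly how far the parameters are determined. Form (A) with $m=1$ is form (B) with $c=0$ and reward $r+\rho$. From now on we count that case under (B).

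\begin{proposition}\label{prop:unique}
Consider SSB$\star$ preferences on a one-state CMP that are not total indifference. Exactly one of (A) and (B) applies. In (B), $w$ is unique and $(r,c)$ is unique up to a positive factor. In (A), the parameters are unique up to a positive factor on $(r,\rho)$ and the transformations
\begin{align*}
\text{shift:}\quad&(r,\rho)\mapsto\big(r+\kappa(m-1),\ \rho-\kappa(m-1)\big),\quad\kappa\in\R,\\
\text{swap:}\quad&(w,m,r,\rho)\mapsto(wm,\ 1/m,\ \rho/m,\ r/m).
\end{align*}
\end{proposition}

\begin{proof}
The shift replaces $(u,v)$ by $(u+\kappa(m-1),v-\kappa(m-1))$, and the swap replaces it by $(v/m,u/m)$. Substitution shows that both preserve $\phi$.

By \eqref{eq:factor}, the preferences determine the quadratic form $P\mapsto\E_P[w]\E_P[wm]$. Its two linear factors are determined up to order and scale, and both equal $1$ at $\epsilon$. So the unordered pair $\{w,wm\}$ is determined. Form (B) applies exactly when its two members coincide.

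In (B), $\psi(t,\epsilon)=r(t)$ and $\psi(t,t')=r(t)-r(t')+c(t,t')$, which gives the claim. In (A), after a swap and a rescaling, two representations have the same $w$, $m$ and $\psi$. Their difference is a pair $(u,v)$ for which $\psi=0$. Taking $\sigma=\epsilon$ gives $v=-u$, and then $(1-m(\sigma))u(\tau)=(1-m(\tau))u(\sigma)$. Choosing $\sigma$ with $m(\sigma)\ne1$ shows that $u$ is a multiple of $m-1$.
\end{proof}

\section{Recovering Affine Rewards}\label{sec:ar}

We now put back the omitted axioms. Transitivity alone leaves an affine return evaluated by weighted utility in the sense of \citet{chew83}.

\begin{proposition}\label{prop:trans}
For SSB$\star$ preferences on a one-state CMP, the following are equivalent: (i) there is no cycle $L\succ M\succ N\succ L$; (ii) the preferences are transitive; (iii) lotteries are ranked by $\E_L[wu]/\E_L[w]$ for some $w:\T\to\R_{>0}$ and some affine return $u$.
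\end{proposition}

\begin{proof}
Clearly (iii) implies (ii), and (ii) implies (i). Assume (i). Suppose that $\phi$ has rank at least four on the span of a finite set $F$ of trajectories, and let $L$ be uniform on $F$. Within this span, the kernel of $\phi(L,\cdot)$ has codimension at most one. So $\phi$ has rank at least two on the kernel, which therefore contains $X,Y$ with $\phi(X,Y)>0$. For small $\delta>0$, the vectors $L+\delta X$, $L+\delta Y$ and $L-\delta X-\delta Y$ are positive multiples of lotteries. On each cyclically consecutive pair, $\phi$ equals $\delta^2\phi(X,Y)>0$. This contradicts (i). Hence $\phi$, and with it the bilinear extension of $\psi$, has rank at most two.

Consider form (B), and put $Z=t\cdot t'-t'\cdot t$. Then $\psi(Z,\sigma)=2c(t,t')$ for every trajectory $\sigma$, and $\psi(t-\epsilon,t'-\epsilon)=c(t,t')$. The Pfaffian of $\psi$ on $Z,\epsilon,t-\epsilon,t'-\epsilon$ is thus $2c(t,t')^2$. Hence $c=0$.

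Consider form (A). If the functions $1,m,u,v$ were linearly independent, $\psi$ would have rank four. So they are dependent, while $1$ and $m$ are not. Evaluating a dependence at $\epsilon$ puts it in the form $\kappa_1u+\kappa_2v=\kappa_3(m-1)$ with $(\kappa_1,\kappa_2)\neq(0,0)$. If $\kappa_2\ne0$, then $v$ obeys the forward recursion as well as the backward one:
\[
v(\tau)+m(\tau)v(\sigma)=v(\tau\cdot\sigma)=v(\tau)m(\sigma)+v(\sigma).
\]
So $v$ is a multiple of $m-1$. If $\kappa_2=0$, the same is true after a swap. A shift now makes $v=0$.

In both cases $\phi(L,M)=\E_L[wu]\,\E_M[w]-\E_L[w]\,\E_M[wu]$ for an affine return $u$, which gives (iii).
\end{proof}

To obtain the affine return itself, transitivity and independence need only be assumed for short trajectories. Define the \emph{diameter} of a communicating CMP as the least $D$ such that every state can be reached from every state by a trajectory of length at most $D$.

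\begin{theorem}[Local VNM$\star$ utility theorem]\label{thm:local}
Consider a communicating CMP of finite diameter $D$, and call a trajectory short if its length is at most $5D+2$. Preferences are given by the expectation of an affine return \eqref{eq:ar} if and only if they satisfy the SSB$\star$ axioms and each $\pge_s$ satisfies the VNM axioms on lotteries of short trajectories.
\end{theorem}

\begin{proof}
Assume the axioms. Total indifference corresponds to $r=0$, so we exclude it and use Steps 1 and 2 above. The base state $o$ is arbitrary, so facts proved about $W$ hold for every $W_s=V_s/\rad\phi_s$.

Let $\Sigma\subseteq\Gamma$ consist of the operators of loops of length at most $2D+1$. It contains $1$. Each $G(t)$ lies in the algebra generated by $\Sigma$. By \eqref{eq:G}, a loop $a$ at $o$ acts as $G(a)$. So $\Sigma$ generates $B$.

Let $g,h,\ell\in B$ have trace zero, and put $d=gh-\frac12\tr(gh)$. Any two elements $g',h'$ of trace zero satisfy $g'h'+h'g'=\tr(g'h')$. Therefore
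\[
d\ell+\ell d=\tr(d\ell),\qquad d\ell-\ell d=gh\ell-\ell gh=\tr(h\ell)\,g-\tr(g\ell)\,h .
\]
Adding these shows that $gh\ell\in\operatorname{span}\{1,g,h,\ell\}$. Apply this to the trace-zero parts of the generators. It follows that $B$ is spanned by products of two elements of $\Sigma$. The space $W$ is spanned by the vectors $gz_x$ with $g\in B$, and $z_x$ is the class of a trajectory of length at most $D$. Since $2(2D+1)+D=5D+2$, short trajectories span $W$.

By the VNM theorem and the uniqueness in Theorem~\ref{thm:ssb}, there is a function $u_s$ with $\phi_s(\tau,\sigma)=u_s(\tau)-u_s(\sigma)$ for short $\tau,\sigma$. This form has rank at most two. Hence $\dim W_s=2$, and $u_s$ is not constant.

In fact, trajectories of length at most $3D+1$ already span $W$. Otherwise the vectors $gz_x$ with $g\in\Sigma$ would lie on one line. This line would contain every $z_x$ and be spanned by one of them. It would then be invariant under $\Sigma$ and so under $B$, which contradicts $\dim W=2$.

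For each $s$, choose short $\tau_0,\tau_1$ with $u_s(\tau_1)\ne u_s(\tau_0)$, and put
\[
\eta_s(X)=\frac{\phi_s(\tau_1-\tau_0,X)}{u_s(\tau_1)-u_s(\tau_0)} .
\]
This functional vanishes on $\rad\phi_s$ and equals $1$ on short trajectories. Let $t$ run from $s$ to $s'$. The functional $X\mapsto\eta_s(t\cdot X)-\eta_{s'}(X)$ vanishes on $\rad\phi_{s'}$, by \eqref{eq:rad} with base state $s$. It vanishes on trajectories of length at most $3D+1$, because $3D+2\le5D+2$. So it is zero. By induction on length, $\eta_s=1$ on every trajectory from $s$.

The classes of all differences $\tau-\epsilon$ therefore lie on a line in $W_s$, and $\phi_s(\tau-\epsilon,\sigma-\epsilon)=0$. With $u(\tau)=\phi_s(\tau,\epsilon)$, this reads $\phi_s(\tau,\sigma)=u(\tau)-u(\sigma)$ for all $\tau,\sigma$ from $s$. Finally, \eqref{eq:scale} gives $u(t\cdot\tau)-u(t)=q(t)u(\tau)$. This is \eqref{eq:ar} with $r(t)=u(t)$ and $m(t)=q(t)$.

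Conversely, an expected affine return satisfies the VNM axioms, and it satisfies the SSB$\star$ axioms by Theorem~\ref{thm:main}.
\end{proof}

\begin{example}
For one state the bound is $2$, and it cannot be lowered. Take a single transition $t$ and $\phi(t^i,t^j)=2^{i+j}(i-j)$, which has form (B). On the two outcomes $\epsilon$ and $t$ the VNM axioms hold. They fail once $t^2$ is included, because $\phi(t^2,t)+\phi(t,\epsilon)=10$ while $\phi(t^2,\epsilon)=8$.
\end{example}

\section{Recovering Markov Decision Processes}\label{sec:mdp}

For additive rewards, even the local assumption is unnecessary, and the CMP can be arbitrary. In this section we use the original setting of \citet{sr22}. There is a single relation $\pge$ on all lotteries of trajectories, and the empty trajectories count as one outcome $\epsilon$. Their additivity axiom is the following.

\begin{axiom}[Additivity]\label{ax:add}
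Let $L,M$ be lotteries that start from a state $s$, let $N,K$ be any lotteries, and let $p\in[0,1]$. Whether
\[
p(\tau\cdot L)+(1-p)N\pge p(\tau\cdot M)+(1-p)K
\]
holds does not depend on the choice of the trajectory $\tau$ ending in $s$.
\end{axiom}

Their VNM+ utility theorem states that the VNM axioms and additivity hold exactly when lotteries are ranked by the expectation of $\sum_{t\in\tau}r(t)$ for some $r:\T\to\R$, and that $r$ is unique up to a positive factor.

\begin{theorem}[SSB+ utility theorem]\label{thm:add}
On any CMP, a relation satisfies the SSB axioms and additivity if and only if it ranks lotteries by the expectation of $\sum_{t\in\tau}r(t)$ for some $r:\T\to\R$. The function $r$ is unique up to a positive factor.
\end{theorem}

\begin{proof}
By the VNM+ utility theorem, it suffices to derive the VNM axioms from the SSB axioms and additivity. Let $\phi$ represent $\pge$, and define the cyclic sum $\Delta(L,M,N)=\phi(L,M)+\phi(M,N)+\phi(N,L)$ on lotteries. If $\Delta=0$, then $\phi(L,M)=\phi(L,\epsilon)-\phi(M,\epsilon)$, and the VNM axioms hold.

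Suppose that $\Delta\neq0$. For a trajectory $\tau$, put
\[
\phi^\tau(N,K)=\phi(\tau+N,\tau+K)=\phi(N,K)+\phi(N,\tau)+\phi(\tau,K).
\]
This is skew-symmetric and affine in each lottery, so it extends to a skew-symmetric bilinear form. Its cyclic sum is again $\Delta$. Additivity with $L=M=\epsilon$ and $p=\frac12$ says that $\phi^\tau$ and $\phi^\epsilon$ represent the same relation. They are therefore proportional. They have the same nonzero cyclic sum, so they are equal. Taking $K=\tau$ gives $\phi(N,\tau)=\phi(N,\epsilon)-\phi(\tau,\epsilon)$ for all $N$ and $\tau$. This forces $\Delta=0$, a contradiction.
\end{proof}

The path-obliviousness axiom of \citet{sr22} contains additivity as a special case. Their characterization of potential-based utilities therefore also holds with the SSB axioms in place of the VNM axioms.

\section{Related Works}\label{sec:works}

The closest work is \citet{sr22}, whose setting and axioms we build on. \citet{pitis19} had derived variable discounting from axioms on preferences over policies. \citet{bowling23} characterize Markov rewards with multipliers in $[0,1]$ by a temporal indifference axiom. \citet{sro25} drop continuity and obtain lexicographic rewards, and \citet{haskell26} studies recursive preferences that depend on history. In economics, stationarity goes back to \citet{koopmans60}, and its expected utility form to \citet{epstein83}. Preferences are transitive in all of these works.

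Weighted utility is due to \citet{chew83}, and \citet{fishburn83} identified it as the transitive case of SSB utility. The new content of Proposition~\ref{prop:trans} is the recursive form of the weight and the return. \citet{chew90} use intertemporal axioms to select among transitive non-expected utility models. We take the idea of an independent random past from \citet{mu24}, who classify monotone transitive preferences that are invariant under random delays or background risks. Their outcomes combine by addition of real numbers, whereas concatenation does not commute. Their examples include ratios of exponential moments, which are related to the ratio in Proposition~\ref{prop:trans}.

Without transitivity, \citet{fishburn84} studies SSB utility on products of attributes, and \citet{ok07} study preferences over dated prizes. \citet{gilbert15} solve MDPs with a given SSB function, and \citet{munos24} train language models against a pairwise preference model. The Markov decision contests of \citet{carr26} postulate a preference margin between state-action pairs and evaluate its long-run average. Form (B) derives a margin of this kind from axioms, along with the order-dependent term that memorylessness requires on finite trajectories (Example~\ref{ex:rps}). We know of no earlier classification of memoryless SSB preferences.

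The algebra $B$ is an algebra with a standard involution, and identities such as \eqref{eq:alg} are classical for these \citep{voight11}. Appendix~\ref{app:alt} uses the doubling argument from the proof of Hurwitz's theorem on composition algebras \citep[see][]{elduque18}. That theorem does not apply directly, because our quadratic form may be degenerate.

\section{Discussion}\label{sec:discussion}

A description of preferences by data on transitions does not depend on transitivity. On a finite communicating CMP, the SSB$\star$ axioms reduce a comparison function on infinitely many pairs of trajectories to finitely many numbers. A designer of a memoryless pairwise preference model can use (A) and (B) without loss of generality.

The two families behave differently over long horizons. Take one state and form (A), with $\rho$ bounded and $m\le\gamma<1$. Then $v$ is bounded, so on trajectories of length at least $n$ the function $\psi$ is within $O(\gamma^n)$ of a difference of affine returns. Form (B) can express any skew-symmetric table of comparisons between transitions, but it admits no reward multiplier.

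Our results have limits. We keep completeness and Fishburn's other axioms, and we treat finitely supported lotteries of finite trajectories. Theorem~\ref{thm:main} concerns comparisons from a common initial state in a communicating CMP. We make no claim that optimal policies for these preferences are memoryless. Finding planning algorithms that exploit the two forms is a natural next step.

\begin{thebibliography}{99}
\bibitem[Bowling et~al.(2023)]{bowling23} M.~Bowling, J.~D. Martin, D.~Abel, and W.~Dabney. Settling the reward hypothesis. \emph{ICML}, 2023.
\bibitem[Chew(1983)]{chew83} S.~H. Chew. A generalization of the quasilinear mean with applications to the measurement of income inequality and decision theory resolving the Allais paradox. \emph{Econometrica}, 51, 1983.
\bibitem[Chew and Epstein(1990)]{chew90} S.~H. Chew and L.~G. Epstein. Nonexpected utility preferences in a temporal framework with an application to consumption-savings behaviour. \emph{Journal of Economic Theory}, 50, 1990.
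\bibitem[Cola\c{c}o~Carr et~al.(2026)]{carr26} J.~Cola\c{c}o Carr, P.~Panangaden, D.~Precup, and B.~Van Roy. Reinforcement learning with pairwise preferences in long-term decision problems. arXiv:2606.00367, 2026.
\bibitem[Elduque(2018)]{elduque18} A.~Elduque. Composition algebras. arXiv:1810.09979, 2018.
\bibitem[Epstein(1983)]{epstein83} L.~G. Epstein. Stationary cardinal utility and optimal growth under uncertainty. \emph{Journal of Economic Theory}, 31, 1983.
\bibitem[Fishburn(1982)]{fishburn82} P.~C. Fishburn. Nontransitive measurable utility. \emph{Journal of Mathematical Psychology}, 26, 1982.
\bibitem[Fishburn(1983)]{fishburn83} P.~C. Fishburn. Transitive measurable utility. \emph{Journal of Economic Theory}, 31, 1983.
\bibitem[Fishburn(1984)]{fishburn84} P.~C. Fishburn. Multiattribute nonlinear utility theory. \emph{Management Science}, 30, 1984.
\bibitem[Gilbert et~al.(2015)]{gilbert15} H.~Gilbert, O.~Spanjaard, P.~Viappiani, and P.~Weng. Solving MDPs with skew symmetric bilinear utility functions. \emph{IJCAI}, 2015.
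\bibitem[Haskell(2026)]{haskell26} W.~B. Haskell. History-dependent recursive preferences in Markov decision processes. arXiv:2607.16538, 2026.
\bibitem[Koopmans(1960)]{koopmans60} T.~C. Koopmans. Stationary ordinal utility and impatience. \emph{Econometrica}, 28, 1960.
\bibitem[Mu et~al.(2024)]{mu24} X.~Mu, L.~Pomatto, P.~Strack, and O.~Tamuz. Monotone additive statistics. \emph{Econometrica}, 92, 2024. arXiv:2102.00618.
\bibitem[Munos et~al.(2024)]{munos24} R.~Munos et~al. Nash learning from human feedback. \emph{ICML}, 2024.
\bibitem[Ok and Masatlioglu(2007)]{ok07} E.~A. Ok and Y.~Masatlioglu. A theory of (relative) discounting. \emph{Journal of Economic Theory}, 137, 2007.
\bibitem[Pitis(2019)]{pitis19} S.~Pitis. Rethinking the discount factor in reinforcement learning: A decision theoretic approach. \emph{AAAI}, 2019.
\bibitem[Shakerinava and Ravanbakhsh(2022)]{sr22} M.~Shakerinava and S.~Ravanbakhsh. Utility theory for sequential decision making. \emph{ICML}, 2022.
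\bibitem[Shakerinava et~al.(2025)]{sro25} M.~Shakerinava, S.~Ravanbakhsh, and A.~Oberman. Beyond scalar rewards: An axiomatic framework for lexicographic MDPs. \emph{NeurIPS}, 2025.
\bibitem[Voight(2011)]{voight11} J.~Voight. Characterizing quaternion rings over an arbitrary base. \emph{Journal f\"ur die reine und angewandte Mathematik}, 657, 2011.
\bibitem[von Neumann and Morgenstern(1947)]{vnm47} J.~von Neumann and O.~Morgenstern. \emph{Theory of Games and Economic Behavior}. Princeton University Press, second edition, 1947.
\end{thebibliography}

\appendix

\section{Necessity of the Hypotheses}\label{app:nec}

Example~\ref{ex:sure} shows that sure pasts are not enough for Theorem~\ref{thm:main}. Lotteries of two pasts are not enough either, and communication cannot be dropped.

\begin{proposition}
Theorem~\ref{thm:main} fails if ``three'' is replaced by ``two'', and it fails for some finite CMP that is not communicating.
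\end{proposition}

\begin{proof}
Take one state, let $\zeta=e^{2\pi i/3}$, and put $\phi(\tau,\sigma)=\operatorname{Im}\zeta^{|\tau|-|\sigma|}$, where $|\tau|$ is the length of $\tau$. Then
\[
\phi(P\cdot L,P\cdot M)=\big|\E_{a\sim P}\,\zeta^{|a|}\big|^2\,\phi(L,M).
\]
The factor is positive if $P$ is supported on at most two trajectories. It is zero if $P$ is uniform on three trajectories of lengths $0$, $1$ and $2$. By \eqref{eq:factor}, neither (A) nor (B) applies.

Next, take a state $s$ with two transitions $t,t'$ that lead to two other states $x,y$. Give each of $x,y$ a single self-loop and no other transition. Put $\phi_x=\phi_y=0$. Choose the values $\phi_s(t\cdot\tau,t'\cdot\sigma)=-\phi_s(t'\cdot\sigma,t\cdot\tau)$ arbitrarily, and let all other values be zero. A past either is empty or ends in $x$ or $y$, and in the second case both sides of Axiom~\ref{ax:mem} are indifferences. So the SSB$\star$ axioms hold. We can choose $\phi_s$ to have infinite rank, whereas (A) and (B) have finite rank on a finite CMP.
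\end{proof}

\section{Alternative Axioms}\label{app:alt}

Axiom~\ref{ax:mem} excludes terminal transitions, after which all futures are equivalent. These are allowed by \citet{bowling23} and \citet{sro25}. In their one-state setting we can classify preferences under a much weaker axiom, which involves only indifference and fair coins.

\begin{axiom}[Memoryless indifference]\label{ax:weak}
For all trajectories $a,b$ and lotteries $L,M$, if $L\approx M$, then $(\frac12a+\frac12b)\cdot L\approx(\frac12a+\frac12b)\cdot M$.
\end{axiom}

Two kinds of associative algebra occur. In both, conjugation is linear, reverses products, and makes $g+\bar g$ and $\bar gg$ real scalars.
\begin{enumerate}
\item[(Q)] The algebra with basis $1,i,j,ij$, where $i^2\in\{-1,1\}$, $j^2\in\{-1,0,1\}$ and $ij=-ji$. Conjugation negates $i$, $j$ and $ij$. This covers the quaternions, the real $2\times2$ matrices, and two degenerate algebras.
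\item[(H)] The algebra $\R\oplus E\oplus\R$, where $E$ is a vector space with a skew-symmetric bilinear form $c$, and
\[
(w,\xi,z)(w',\xi',z')=\big(ww',\ w\xi'+w'\xi,\ wz'+w'z+c(\xi,\xi')\big).
\]
Conjugation negates $\xi$ and $z$. For $w=w'=1$ this is the product of a Heisenberg group.
\end{enumerate}

\begin{theorem}\label{thm:weak}
Preferences on a one-state CMP satisfy the SSB axioms and Axiom~\ref{ax:weak} if and only if they are represented by
\begin{equation}\label{eq:weak}
\phi(\tau,\sigma)=\lambda\big(\overline{G(\sigma)}\,G(\tau)\big),\qquad G(t_1\cdots t_n)=G(t_1)\cdots G(t_n),
\end{equation}
where $G$ takes values in an algebra of type (Q) or (H), and $\lambda$ is a linear functional with $\lambda(1)=0$.
\end{theorem}

\begin{proof}
Assume the axioms, and assume $\phi\ne0$, since otherwise $\lambda=0$ works.

We first prove \eqref{eq:scale} for $P=\frac12a+\frac12b$, with a real factor of any sign. Put $\phi'(X,Y)=\phi(P\cdot X,P\cdot Y)$, and work in the span of a finite set $F$ on which $\phi\ne0$. Let $L$ have full support in $F$. If $\phi(L,X)=0$, then $L+\delta X$ is, for small $\delta>0$, a positive multiple of a lottery equivalent to $L$. Hence $\phi'(L,X)=0$. So $\phi'(L,\cdot)$ is a multiple of $\phi(L,\cdot)$, and
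\[
\phi'(L,X)\,\phi(L,Y)=\phi'(L,Y)\,\phi(L,X).
\]
This identity is polynomial in $L$ and holds on an open cone, so it holds for every vector $L$. Thus, where $\phi\neq0$, the ratio $\phi'/\phi$ does not depend on its second argument. By skew-symmetry it does not depend on its first. For any two vectors $X,X'$ outside the radical there is a $Y$ with $\phi(X,Y)\ne0\ne\phi(X',Y)$, so the ratio is constant. By continuity $\phi'$ is a multiple of $\phi$ on the span of $F$. Enlarging $F$ does not change the multiple.

Step 1 of the proof of Theorem~\ref{thm:main}, up to and including \eqref{eq:alg}, uses only this much. It gives the algebra $B$. Let $G(\tau)\in B$ be the operator of $\tau$, and put $\lambda(g)=\Omega(g[\epsilon],[\epsilon])$. Then $\lambda(1)=0$ and \eqref{eq:weak} holds in $B$. It remains to replace $B$ by an algebra of type (Q) or (H). Recall that $gh+hg=\tr(gh)$ when $g$ and $h$ have trace zero.

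Suppose that every element of trace zero has square zero. Let $I$ be the space of these elements. By polarization they anticommute, so their products lie in $I$. As in Step 5, triple products vanish. Take the algebra (H) with $E=I$ and $c(\xi,\xi')=\lambda(\xi\xi')$. Replace $G(t)=w_t+\xi_t$, where $w_t\in\R$ and $\xi_t\in I$, by $(w_t,\xi_t,0)$. Replace $\lambda$ by $(w,\xi,z)\mapsto\lambda(\xi)+z$. When \eqref{eq:weak} is expanded in the $\xi_t$, the terms of degree at most two agree in the two algebras, and higher terms vanish in both.

Otherwise there is $i\in B$ with $\tr(i)=0$ and $i^2=\pm1$. Put $C=\operatorname{span}\{1,i\}$. The symmetric form $\tr(gh)$ is nondegenerate on $C$, so $B=C\oplus C^\perp$. Elements of $C^\perp$ have trace zero and anticommute with $i$, and $iC^\perp\subseteq C^\perp$.

If some $j\in C^\perp$ has $j^2\ne0$, rescale it so that $j^2=\pm1$. Then $1,i,j,ij$ are orthogonal, and the form is nondegenerate on their span. An element $g$ orthogonal to all four anticommutes with $i$, $j$ and $ij$. The first two relations make it commute with $ij$. So $g\,ij=0$ and $g=0$. Thus $B$ has type (Q).

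Finally, suppose that all elements of $C^\perp$ have square zero, so that they anticommute. For $h,h'\in C^\perp$ we get $ihh'=-h'ih=ih'h=-ihh'$, so $hh'=0$. Define $\theta:C^\perp\to C$ by requiring $\tr(g\,\theta(h))=\lambda(gh)$ for all $g\in C$. Then $\theta(gh)=g\,\theta(h)$ for $g\in C$. Map $B$ to the algebra (Q) with the same $i^2$ and with $j^2=0$ by
\[
g+h\mapsto g+\theta(h)j\qquad(g\in C,\ h\in C^\perp).
\]
Since $(g+h)(g'+h')=gg'+gh'+\bar g'h$, this map preserves products. It also preserves conjugation. The functional $g+g'j\mapsto\lambda(g)+\tr(g')$ pulls back to $\lambda$. So \eqref{eq:weak} holds in an algebra of type (Q).

Conversely, $\lambda(1)=0$ gives $\lambda(\bar g)=-\lambda(g)$, so \eqref{eq:weak} is skew-symmetric. Extend $G$ linearly. Since $\overline{G(P)}G(P)$ is a scalar,
\[
\phi(P\cdot L,P\cdot M)=\overline{G(P)}G(P)\;\phi(L,M),
\]
and Axiom~\ref{ax:weak} follows.
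\end{proof}

\end{document}
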